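\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\up}{\uparrow}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\kl}{kl}

\begin{document}
\title{Aggregating Ratings Optimally: Exact Learning Rates Beyond the Average Score}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Platforms usually rank sellers by assigning a score to each rating level and averaging. Garg and Johari computed the exponential rate at which such a ranking converges to the true one, and proposed choosing the scores by random search. We ask how fast a platform can learn if it is free to aggregate ratings in other ways.

First, we give explicit formulas for the optimal learning rate, both with and without the requirement that a better rating never hurt a seller, and rules that attain them. Unlike the rate of an average, the optimal rate is not determined by adjacent quality types. When sellers are rated equally often, one simple rule has Kendall's $\tau$ error within a factor $1+o(1)$ of that of the best possible procedure.

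Second, we measure what averaging loses. With only three rating levels, the best average can have rate $O(\epsilon^2)$ in a market where a monotone rule has rate at least $\epsilon$. This quadratic gap is the largest possible. It can be removed without knowing how buyers rate: on a scale with $m+1$ levels, a fixed arcsine rule obtains a fraction of order $1/m^2$ of the optimal monotone rate in every market where that rate is at most one, and no fixed rule guarantees more than $1/m^2$.
\end{abstract}

\section{Introduction}

A \emph{rating system} does two things. It asks buyers a question, and it turns their answers into a ranking of sellers. Much recent work concerns the first step. The second step is usually an average.

\citet{GJ18} give a way to evaluate such systems. In their model, sellers of finitely many quality types accumulate ratings over time, and a design is judged by the exponential rate at which the Kendall's $\tau$ error of its ranking vanishes. Their main theorem evaluates this rate when sellers are ranked by their average score. It does not say which scores are best, and they search for good ones by brute force. Nor does it say whether averaging is a good use of the ratings.

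In this paper we keep their model and objective, and optimize over the \emph{aggregation rule}. We ask how quickly the ranking can be learned from a given rating scale, and which rule learns it that quickly. We make three contributions.

{\bf The optimal learning rate.} First, we determine the optimal rate for any number of types and levels and any match rates (Theorem~\ref{thm:main}). It is the smaller of two quantities. One is the cost of two sellers of adjacent types looking alike. The other is the cost of a \emph{single} seller being ambiguous between two non-adjacent types. We solve the same problem for \emph{monotone} rules, under which a better rating never lowers a score. The answer is the same formula, evaluated after pooling certain rating levels. With equal match rates we also find the optimal error itself up to a factor $1+o(1)$, and show that it is attained by sorting sellers according to their two most likely types (Theorem~\ref{thm:sharp}).

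{\bf The cost of averaging.} Second, we show that tuning the scores cannot substitute for a better rule. The learning time (the reciprocal of the rate) of the best average can be of the order of the \emph{square} of the optimal learning time, even with three levels and monotone likelihood ratios. For a fixed number of levels it is never worse than that (Theorem~\ref{thm:avg}).

{\bf A rule that needs no calibration.} Third, we consider a platform that does not know how each type is rated. A sum of arcsines of cumulative rating frequencies avoids the quadratic loss in every market. When rates are small and cumulative probabilities are bounded away from $0$ and $1$, it is exactly minimax among all rules that do not depend on the market (Theorem~\ref{thm:universal}). The second and third contributions assume equal match rates, as does the application in \citet{GJ18}.

\medskip
Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:framework} presents the model and the optimal rules, and Section~\ref{sec:simple} compares them with simpler rules. Section~\ref{sec:conclusion} discusses limitations. All proofs are in the Appendix.

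\section{Related literature}\label{sec:related}

\subsection{Design of rating systems}
The closest work is \citet{GJ18}, whose rate formula builds on the large deviations analysis of sample means by \citet{GlJu04}. Later work in that line refines the asymptotics for sample means \citep{SPT24} or studies adaptive sampling \citep{LW26}. For binary ratings, \citet{GJ19} optimize the probability that each type is rated positively; their pairwise rate is the two-level case of our $B_i$ below. \citet{SSW26} show that binary systems gain from asking different users different questions, and that adaptive questions help further only if the aggregation rule changes too. These two papers design the questions. We fix one multi-level question and design the aggregation, a problem that does not arise for a single binary question.

\subsection{Hypothesis testing and multipartite ranking}
The optimal exponent for testing between two distributions is due to \citet{Ch52}, and the $k^{-1/2}$ prefactor goes back to \citet{BR60}. With finitely many hypotheses, the closest pair determines the exponent \citep{LJ97}. \citet{LM99} treat classification into finite sets of hypotheses and selection of the best population. Comparing two equally sampled sellers in isolation is a problem of their kind. A ranking must also make all such comparisons consistently, which is the subject of multipartite ranking. There, \citet{CRV13} characterize optimal scores under monotone likelihood ratios, and \citet{UL15} show that the posterior mean is optimal when misordering types $i<j$ costs $j-i$.

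For equal match rates, the last result implies that the posterior mean is within a constant factor of optimal for Kendall's $\tau$. Combined with the testing exponents, this gives another route to the rate in Theorem~\ref{thm:main}(a) in that case. It does not cover unequal match rates, monotone rules, or the factor $1+o(1)$.

\subsection{Scores for ordered categories}
Our pooling operation is the pool-adjacent-violators algorithm of \citet{ABERS55}. \citet{KSW92} use isotonic regression to find the increasing scores that best separate \emph{two} samples, and Lemma~\ref{lem:var} contains a large deviations analogue. With more types, different pairs call for different scores, and our task is to serve them all with one rule. Choosing scores to maximize worst-case efficiency is an idea of \citet{AT63}, who study linear contrasts. The arcsine is the classical variance-stabilizing transformation for a proportion.

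\section{A framework to compare aggregation rules}\label{sec:framework}

\subsection{Model}
The model is that of \citet{GJ18}, with the average replaced by a general rule.

{\bf Sellers and ratings}. Seller types are drawn independently and uniformly from $\{0,\dots,M-1\}$, where $M\ge2$ and higher is better. The rating levels are $Y=\{0,\dots,m\}$, with $m\ge1$, and $\Delta$ is the set of distributions on $Y$. For $q\in\Delta$ let $R_q(y)=\sum_{z\ge y}q(z)$, and write $q\succeq q'$ if $R_q(y)\ge R_{q'}(y)$ for all $y$. A seller of type $i$ receives independent ratings with distribution $p_i$. We assume that every $p_i(y)$ is positive, and that $R_{p_i}(y)$ is strictly increasing in $i$ for $y\ge1$.

{\bf Rating accumulation}. Type $i$ has match rate $g_i\in(0,1]$ and holds $\lfloor kg_i\rfloor$ ratings at time $k$. Their empirical distribution $\hat q_i\in\Delta$ is the seller's \emph{histogram}. We call $(p_i,g_i)_{i<M}$ a \emph{market}, and write $g\equiv1$ when all match rates equal one.

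{\bf Aggregation rules}. A \emph{rule} is a function $S:\Delta\to\mathbb R$, and sellers are ranked by its value at their histograms. A rule is \emph{monotone} if $q\succeq q'$ implies $S(q)\ge S(q')$. It is \emph{regular} if it is continuous on a dense open subset of $\Delta$. An \emph{average} is a rule $S_\phi(q)=\sum_y\phi(y)q(y)$ with $\phi$ nondecreasing; it is both monotone and regular.

Regularity excludes an artifact of the model. If the $g_i$ differ, the number of ratings reveals a seller's type, and a sufficiently irregular function could try to read that number from the denominators of the histogram. When $g\equiv1$ we will need no such restriction.

{\bf Platform objective}. Let $N=\binom M2$. With independent histograms, the scaled Kendall's $\tau$ at time $k$ is
\[
W_k(S)=\frac1N\sum_{i<j}\Big[\Pr\big(S(\hat q_j)>S(\hat q_i)\big)-\Pr\big(S(\hat q_j)<S(\hat q_i)\big)\Big].
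\]
The \emph{learning rate} is $r(S)=\liminf_k-\frac1k\log(1-W_k(S))$, and $\bar r(S)$ is the corresponding $\limsup$. For nondecreasing $g$, Theorem~1 of \citet{GJ18} states that
\begin{equation}\label{eq:GJ}
r(S_\phi)=\min_{0\le i<M-1}\ \inf_{a\in\mathbb R}\{g_iI_i(a)+g_{i+1}I_{i+1}(a)\},
\end{equation}
where $I_i$ is the Cram\'er rate function of $\phi$ under $p_i$. Their search over scores aims at $r^\avg=\sup_\phi r(S_\phi)$.

\subsection{Quantifying the best achievable convergence rate}

For positive distributions $u,v$ on a finite set and weights $a,b\ge0$, not both zero, let
\[
H(u,v;a,b)=-(a+b)\log\sum_y u(y)^{\frac a{a+b}}v(y)^{\frac b{a+b}}.
\]
Define
\begin{equation}\label{eq:BC}
B_i=H(p_i,p_{i+1};g_i,g_{i+1}),\qquad C_{ij}=\max_{0\le t\le1}H\big(p_i,p_j;tg_i,(1-t)g_j\big).
\end{equation}
When $g\equiv1$, $B_i$ is twice the Bhattacharyya distance and $C_{ij}$ is the Chernoff information.

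To \emph{pool} a pair of types $i<j$, start with each level in its own block. As long as some block $E$ and the block $F$ just above it satisfy $p_j(E)/p_i(E)>p_j(F)/p_i(F)$, merge them. Define $B_i^\up$ and $C_{ij}^\up$ by \eqref{eq:BC}, with the two distributions replaced by the masses they give to the final blocks. Each pair of types is pooled separately.

We now define two rules. Let $D$ be the Kullback--Leibler divergence, and let
\[
J_i(q)=g_iD(q\|p_i)
\]
be the cost for type $i$ to produce histogram $q$. Let $\alpha(q)$ be the type of lowest cost and $\beta(q)$ the type of lowest cost among the others, with ties going to the smaller index. Put $\gamma(q)=J_{\beta(q)}(q)-J_{\alpha(q)}(q)$. The \emph{runner-up rule} is
\[
S^*(q)=\alpha(q)+\tfrac13\sgn\big(\beta(q)-\alpha(q)\big)\,e^{-\gamma(q)}.
\]
It groups sellers by their best-fitting type, and moves each seller toward the second-best type by an amount that grows as the contest gets closer. The second rule uses the number $r^\up>0$ in \eqref{eq:rup} below:
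\[
S^\up(q)=\max\Big(\{0\}\cup\big\{\,j-V_j(q)/r^\up:\ V_j(q)<r^\up\big\}\Big),\qquad V_j(q)=\min_{u\preceq q}J_j(u).
\]
Each $V_j(q)$ is the value of a convex program in $m$ variables. Our main result is that these two rules are optimal.

\begin{theorem}\label{thm:main}
In every market, the following hold.
\begin{enumerate}
\item[(a)] Every regular rule has $\bar r(S)\le r^*$, and $S^*$ is a regular rule with $r(S^*)=r^*$, where
\begin{equation}\label{eq:rstar}
r^*=\min\Big\{\min_iB_i,\ \min_{j\ge i+2}C_{ij}\Big\}.
\end{equation}
\item[(b)] Every monotone rule has $\bar r(S)\le r^\up$, and $S^\up$ is a monotone rule with $r(S^\up)=r^\up$, where
\begin{equation}\label{eq:rup}
r^\up=\min\Big\{\min_iB^\up_i,\ \min_{j\ge i+2}C^\up_{ij}\Big\}.
\end{equation}
\end{enumerate}
Moreover, $r^\avg\le r^\up\le r^*$.
\end{theorem}

A platform can therefore compare candidate scales by evaluating \eqref{eq:rstar} or \eqref{eq:rup}. This takes $O(M^2)$ one-dimensional concave maximizations and no search over scores.

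The terms $C_{ij}$ have no counterpart in \eqref{eq:GJ}. They arise because a seller who might equally be of type $i$ or type $j\ge i+2$ must be placed either above or below the typical sellers of type $i+1$. These terms can be the binding ones. Take $g\equiv1$ and
\[
p_0=(\tfrac12+\epsilon,\,2\epsilon,\,\tfrac12-3\epsilon),\quad p_1=(\tfrac12-2\epsilon,\,4\epsilon,\,\tfrac12-2\epsilon),\quad p_2=(\tfrac12-3\epsilon,\,2\epsilon,\,\tfrac12+\epsilon).
\]
As $\epsilon\to0$, $B_0=B_1$ is of order $\epsilon$ and $B_0^\up=B_1^\up\sim9\epsilon^2$, while $C_{02}=C_{02}^\up\sim8\epsilon^2$. Under a stronger ordering assumption, adjacent types do suffice.

\begin{corollary}\label{cor:mlr}
Suppose that $p_{i+1}(y)/p_i(y)$ is nondecreasing in $y$ for every $i$. Then $r^\up=r^*$. If also $g\equiv1$, both equal $\min_i\big\{-2\log\sum_y\sqrt{p_i(y)p_{i+1}(y)}\big\}$.
\end{corollary}

\subsection{The runner-up rule is optimal to first order}

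When $g\equiv1$, we can compare $S^*$ with a much larger class. A \emph{procedure} receives the full rating sequences of two sellers, presented in uniformly random order, and declares one of them better or declares a tie. It may depend on $k$ and on the market, may randomize, and need not be transitive. Ratings of other sellers are independent of the pair, so using them is a form of randomization. Let $W_k^\opt$ be the largest value of the objective over all procedures. Write $\omega_k(u,v)=\sum_x\min\{u^{\otimes k}(x),v^{\otimes k}(x)\}$ for the overlap of two $k$-fold product distributions.

\begin{theorem}\label{thm:sharp}
Let $g\equiv1$. Then $1-W_k(S^*)\le Ne^{-kr^*}$ for every $k\ge1$. As $k\to\infty$,
\begin{equation}\label{eq:sharp}
1-W_k(S^*)\sim1-W_k^\opt\sim\frac1N\Big[\sum_i\omega_k(p_i\otimes p_{i+1},\,p_{i+1}\otimes p_i)+2\sum_{j\ge i+2}(j-i-1)\,\omega_k(p_i,p_j)\Big],
\end{equation}
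and these quantities are $\Theta(k^{-1/2}e^{-kr^*})$.
\end{theorem}

Thus one rule, which does not depend on the horizon, attains the optimal exponent, polynomial factor, and leading constant.

\section{Comparison with simpler rules}\label{sec:simple}

Throughout this section, $g\equiv1$.

\subsection{Averaging can square the learning time}

\begin{theorem}\label{thm:avg}
In every market, equally spaced scores give $r(S_\phi)\ge(1-e^{-r^*/2})^2/m^2$. Conversely, for every $0<\epsilon\le1/100$ there is a market with four types, three levels, and monotone likelihood ratios in which
\[
r^\up=r^*\ge\epsilon\qquad\text{and}\qquad r^\avg\le43\epsilon^2.
\]
\end{theorem}

In that market, the two worst types differ in how often they earn a rare top rating, and the two best types differ in how often they suffer a rare bottom rating. To separate the first pair efficiently, an average must score the middle level almost like the bottom one. To separate the second pair, it must score the middle level almost like the top one. A nonlinear rule can do both.

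\subsection{An arcsine rule avoids the loss without calibration}

The rules $S^*$ and $S^\up$, like optimized scores, depend on the distributions $p_i$. The monotone rule
\[
A(q)=\sum_{y=1}^m\arcsin\sqrt{R_q(y)}
\]
depends neither on them nor on $M$. Fix $m$. For $0<\kappa<1/2$, let $\mathcal M(\kappa,\epsilon)$ be the set of markets, with any number of types, in which $r^\up\le\epsilon$ and $R_{p_i}(y)\in[\kappa,1-\kappa]$ for all $i$ and all $y\ge1$.

\begin{theorem}\label{thm:universal}
In every market,
\begin{equation}\label{eq:arc}
r(A)\ge\frac{1-e^{-r^\up}}{2m^2}.
\end{equation}
Furthermore, for every $\kappa\in(0,1/2)$, every $\epsilon>0$, and every rule $S$,
\begin{equation}\label{eq:minimax}
\inf_{\mathcal M(\kappa,\epsilon)}\frac{r(S)}{r^\up}\ \le\ \frac1{m^2}\ =\ \lim_{\epsilon'\to0}\ \inf_{\mathcal M(\kappa,\epsilon')}\frac{r(A)}{r^\up}.
\end{equation}
\end{theorem}

For small rates, $A$ is therefore minimax on $\mathcal M(\kappa,\epsilon)$ in the limit, and within a factor of two of minimax with no condition on the probabilities. In the market of Theorem~\ref{thm:avg} its rate is at least $(1-e^{-\epsilon})/8$. It beats the best calibrated average there by a factor of order $1/\epsilon$.

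\section{Conclusion and discussion}\label{sec:conclusion}

We have determined how quickly a ranking can be learned from a given rating scale, with and without monotonicity, and have given rules that learn at those rates. Averages can fall far short of both. A fixed nonlinear rule limits the shortfall relative to monotone rules to a factor that, for small rates, depends only on the number of levels.

\subsection{Challenges and limitations}

\paragraph{Estimated distributions} In practice $S^*$ would be built from estimates $\tilde p_i$. If $|\log(\tilde p_i(y)/p_i(y))|\le\eta$ for all $i$ and $y$, each cost $J_i$ changes by at most $\eta$, and the proof of Theorem~\ref{thm:main}(a) gives a rate of at least $r^*-4\eta$.

\paragraph{Match rates} Theorems~\ref{thm:sharp}--\ref{thm:universal} assume equal match rates. However, the proof of Theorem~\ref{thm:sharp} uses only that the $p_i$ are distinct and positive. It therefore also covers sellers who match independently each period with probability $g_i<1$, once ``no rating'' is counted as an outcome. We do not treat matching that responds to the observed ranking.

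\paragraph{Size of the gain} Theorem~\ref{thm:avg} describes the worst case. We have not measured the gain on platform data, where it may be much smaller.

\subsection{Future work}
We do not know the best constant in \eqref{eq:arc} when cumulative probabilities may approach $0$ or $1$. It also remains to find the analogue of \eqref{eq:sharp} for monotone rules.

\appendix
\section{Proofs}

Since the $p_i$ are positive, each $J_i$ is continuous and convex on $\Delta$, and vanishes only at $p_i$. A histogram is \emph{feasible} for type $i$ at time $k$ if its entries are multiples of $1/n$, where $n=\lfloor kg_i\rfloor$. Rounding every $R_q(y)$ up to a multiple of $1/n$ gives a feasible histogram $\succeq q$, and rounding down gives one $\preceq q$. Both tend to $q$ as $k\to\infty$. We call this \emph{rounding $q$ up} or \emph{down}.

\subsection{Three lemmas}

The first lemma reduces learning rates to statements about pairs of histograms.

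\begin{lemma}\label{lem:types}
Let $S$ be any rule.
\begin{enumerate}
\item[(a)] If $J_i(q)+J_j(q')\ge c$ whenever $i<j$ and $S(q)\ge S(q')$, then $r(S)\ge c$.
\item[(b)] Fix $i<j$. Suppose that for infinitely many $k$ there are histograms $u_k,u_k'$, feasible for $i$ and $j$ respectively, with $S(u_k)\ge S(u_k')$ and $J_i(u_k)+J_j(u_k')\le c+o(1)$. Then $r(S)\le c$. If they exist for all large $k$, then $\bar r(S)\le c$.
\item[(c)] If $S$ is monotone, $i<j$, and $S(q)\ge S(q')$, then $\bar r(S)\le J_i(q)+J_j(q')$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $e_k=\max_{i<j}\Pr(S(\hat q_i)\ge S(\hat q_j))$. Then $e_k/N\le1-W_k\le2e_k$. By the method of types \citep[Section~2.1.1]{DZ10}, $n$ draws from $p$ have at most $(n+1)^{m+1}$ possible histograms, and each such $q$ has probability between $(n+1)^{-(m+1)}e^{-nD(q\|p)}$ and $e^{-nD(q\|p)}$. So a feasible pair $(q,q')$ has probability $\exp\{-k(J_i(q)+J_j(q'))+O(\log k)\}$, uniformly in the pair. Summing over pairs gives (a), and keeping one pair gives (b). For (c), round $q$ up and $q'$ down and apply (b).
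\end{proof}

The second lemma interprets the quantities in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:var}
For $i<j$,
\begin{align*}
B_i&=\min_q\{J_i(q)+J_{i+1}(q)\},&C_{ij}&=\min_q\max\{J_i(q),J_j(q)\},\\
B_i^\up&=\min_{q\succeq q'}\{J_i(q)+J_{i+1}(q')\},&C_{ij}^\up&=\min_{q\succeq q'}\max\{J_i(q),J_j(q')\}.
\end{align*}
In particular, $0<r^\up\le r^*$.
\end{lemma}

\begin{proof}
Let $u=p_i$, $v=p_j$, and $s=b/(a+b)$. If $w$ is the distribution proportional to $u^{1-s}v^s$, then
\begin{equation}\label{eq:identity}
aD(q\|u)+bD(q\|v)=H(u,v;a,b)+(a+b)D(q\|w).
\end{equation}
So the minimum of the left side is $H(u,v;a,b)$. Let $\bar u,\bar v$ be the block masses after pooling. We claim that
\begin{equation}\label{eq:pooled}
\min_{q\succeq q'}\{aD(q\|u)+bD(q'\|v)\}=H(\bar u,\bar v;a,b).
\end{equation}

Write $\lambda(E)=v(E)/u(E)$. Throughout the pooling, every block $E$ has the following property: whenever $E$ is cut into a lower part $E^-$ and an upper part $E^+$, we have $\lambda(E^-)\ge\lambda(E)\ge\lambda(E^+)$. The two inequalities are equivalent, since $\lambda(E)$ is a weighted mean of the outer terms. To see that the property persists, suppose $E$ is merged with the block $F$ above it, so that $\lambda(E)>\lambda(E\cup F)>\lambda(F)$. In any cut of $E\cup F$, either the lower part lies in $E$ and has ratio at least $\lambda(E)$, or the upper part lies in $F$ and has ratio at most $\lambda(F)$. Either case suffices.

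The property says that $u(\cdot|E)\succeq v(\cdot|E)$. Let $\bar w$ be the distribution on the final blocks proportional to $\bar u^{1-s}\bar v^s$, and put $q=\sum_E\bar w(E)u(\cdot|E)$ and $q'=\sum_E\bar w(E)v(\cdot|E)$. Then $q\succeq q'$, $D(q\|u)=D(\bar w\|\bar u)$, and $D(q'\|v)=D(\bar w\|\bar v)$. With \eqref{eq:identity} on the blocks, this proves ``$\le$'' in \eqref{eq:pooled}.

For ``$\ge$'', let $\ell(y)=\log\lambda(E)$ for $y$ in the final block $E$. This function is nondecreasing. Let $Z=\sum_E\bar u(E)^{1-s}\bar v(E)^s$. The inequality $D(q\|u)\ge\mathbb E_qf-\log\mathbb E_ue^f$, valid for all $f$, gives
\[
D(q\|u)\ge s\,\mathbb E_q\ell-\log Z,\qquad D(q'\|v)\ge-(1-s)\,\mathbb E_{q'}\ell-\log Z.
\]
Now $as=b(1-s)$, and $\mathbb E_q\ell\ge\mathbb E_{q'}\ell$ when $q\succeq q'$. So the weighted sum is at least $-(a+b)\log Z$, which proves \eqref{eq:pooled}.

The formulas for $B_i$ and $B_i^\up$ follow at once. For $C_{ij}$ and $C_{ij}^\up$, take $(a,b)=(tg_i,(1-t)g_j)$ and exchange $\max_t$ with the minimum. The minimax theorem applies because $tJ_i(q)+(1-t)J_j(q')$ is continuous, linear in $t$, and convex on each of the compact convex sets $\{q=q'\}$ and $\{q\succeq q'\}$. The first set is contained in the second, so $r^\up\le r^*$. Finally, $r^\up>0$ because $p_i\not\succeq p_j$.
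\end{proof}

The third lemma shows that the runner-up rule orders every pair of sellers as the best-fitting pair of distinct types does.

\begin{lemma}\label{lem:runner}
If $S^*(q)\ge S^*(q')$, then the minimum of $J_i(q)+J_j(q')$ over $i\ne j$ is attained at a pair with $i>j$.
\end{lemma}

\begin{proof}
Write $\alpha,\beta,\gamma$ and $\sigma=\sgn(\beta-\alpha)$ for the quantities at $q$, and use primes for those at $q'$. Since $|S^*(q)-\alpha|\le1/3$ and likewise at $q'$, we have $\alpha\ge\alpha'$. If $\alpha>\alpha'$, the pair $(\alpha,\alpha')$ works.

Suppose $\alpha=\alpha'$, so that $\sigma e^{-\gamma}\ge\sigma'e^{-\gamma'}$. Every pair with $i\ne j$ costs at least $\min\{\gamma,\gamma'\}$ more than $(\alpha,\alpha)$. The pair $(\beta,\alpha)$ costs exactly $\gamma$ more, and $(\alpha,\beta')$ costs exactly $\gamma'$ more. If $\gamma<\gamma'$, then $\sigma=1$ and $(\beta,\alpha)$ works. If $\gamma>\gamma'$, then $\sigma'=-1$ and $(\alpha,\beta')$ works. If $\gamma=\gamma'$, then $\sigma=1$ or $\sigma'=-1$, and the corresponding pair works.
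\end{proof}

We will use Lemma~\ref{lem:runner} together with the following observation. If $i<j$ and $i'>j'$, then $(i'-i)+(j-j')=(j-i)+(i'-j')\ge2$. Therefore
\begin{equation}\label{eq:cases}
i'\ge i+2,\qquad\text{or}\qquad j\ge j'+2,\qquad\text{or}\qquad(i,j,i',j')=(i,i+1,i+1,i).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:mlr}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The rule $S^*$ attains $r^*$.} For $i\ne j$, the function $J_i-J_j$ is real analytic on the interior of $\Delta$ and nonzero at $p_i$. So the set on which all costs are distinct is open and dense. On this set $\alpha$ and $\beta$ are locally constant, and hence $S^*$ is regular.

Let $i<j$, $S^*(q)\ge S^*(q')$, and $c=J_i(q)+J_j(q')$. Lemma~\ref{lem:runner} gives $i'>j'$ with $J_{i'}(q)+J_{j'}(q')\le c$. We apply Lemma~\ref{lem:var} in each case of \eqref{eq:cases}. In the first, $c\ge\max\{J_i(q),J_{i'}(q)\}\ge C_{ii'}$. In the second, $c\ge\max\{J_{j'}(q'),J_j(q')\}\ge C_{j'j}$. In the third,
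\[
2c\ge[J_i(q)+J_{i+1}(q)]+[J_i(q')+J_{i+1}(q')]\ge2B_i.
\]
Thus $c\ge r^*$, and Lemma~\ref{lem:types}(a) gives $r(S^*)\ge r^*$.

\emph{No regular rule does better.} Let $S$ be regular. Any two nonempty open sets $O,O'\subseteq\Delta$ have nonempty open subsets $O_1\subseteq O$ and $O_1'\subseteq O'$ such that every value of $S$ on one of them (the \emph{higher} set) is at least every value on the other. Indeed, first intersect both sets with the dense open set on which $S$ is continuous. If $S(u)\ne S(u')$ for some $u$ in the first and $u'$ in the second, take small neighborhoods of these points. Otherwise $S$ has a single value on both sets. For large $k$, both $O_1$ and $O_1'$ contain feasible histograms for every type.

Fix $\eta>0$. Let $q$ attain the minimum for $B_i$ in Lemma~\ref{lem:var}. Let $O=O'$ be a neighborhood of $q$ on which every cost is within $\eta$ of its value at $q$. Put type $i$ in the higher set and type $i+1$ in the other. Lemma~\ref{lem:types}(b) gives $\bar r(S)\le B_i+2\eta$.

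For $j\ge i+2$, take $O=\{\max(J_i,J_j)<C_{ij}+\eta\}$ and $O'=\{J_{i+1}<\eta\}$. Put type $i+1$ in $O_1'$. In $O_1$, put type $i$ if $O_1$ is the higher set, and type $j$ otherwise. In both cases the worse type scores at least as high as the better one, so $\bar r(S)\le C_{ij}+2\eta$. Letting $\eta\to0$ proves (a).

\emph{The rule $S^\up$ attains $r^\up$.} Each $V_j$ is nonincreasing with respect to $\succeq$, so $S^\up$ is monotone. We claim that
\begin{equation}\label{eq:sandwich}
J_i(q)<r^\up\quad\Longrightarrow\quad|S^\up(q)-i|\le J_i(q)/r^\up.
\end{equation}
The lower bound on $S^\up(q)$ holds because $V_i(q)\le J_i(q)<r^\up$. For the upper bound, consider the terms in the maximum that defines $S^\up(q)$. The term $0$ and the terms with $j\le i$ are at most $i$. By Lemma~\ref{lem:var}, $J_i(q)+V_{i+1}(q)\ge B_i^\up\ge r^\up$, so the term $j=i+1$, if present, is at most $i+J_i(q)/r^\up$. For $j\ge i+2$ we have $\max\{J_i(q),V_j(q)\}\ge C_{ij}^\up\ge r^\up$. So $V_j(q)\ge r^\up$, and that term is absent. This proves \eqref{eq:sandwich}.

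If $i<j$ and $J_i(q)+J_j(q')<r^\up$, then \eqref{eq:sandwich} gives
\[
S^\up(q')-S^\up(q)\ge1-\big(J_i(q)+J_j(q')\big)/r^\up>0.
\]
By Lemma~\ref{lem:types}(a), $r(S^\up)\ge r^\up$.

\emph{No monotone rule does better.} Let $S$ be monotone. If $q\succeq q'$ attain the minimum for $B_i^\up$, then $S(q)\ge S(q')$, and Lemma~\ref{lem:types}(c) gives $\bar r(S)\le B_i^\up$. Now let $q\succeq q'$ attain the minimum for $C_{ij}^\up$, where $j\ge i+2$. Since $S(q)\ge S(q')$, either $S(q)\ge S(p_{i+1})$ or $S(p_{i+1})\ge S(q')$. Lemma~\ref{lem:types}(c), applied to the types $(i,i+1)$ or $(i+1,j)$ respectively, gives $\bar r(S)\le\max\{J_i(q),J_j(q')\}=C_{ij}^\up$. This proves (b).

Averages are monotone, so $r^\avg\le r^\up$. Lemma~\ref{lem:var} gives $r^\up\le r^*$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mlr}]
Every ratio $p_j/p_i$ with $i<j$ is nondecreasing. So no blocks are merged, and $r^\up=r^*$. Let $g\equiv1$ and $\rho_{ij}=\sum_y\sqrt{p_i(y)p_j(y)}$. For $i<l<j$, Chebyshev's inequality for a nonincreasing and a nondecreasing function gives
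\[
\rho_{ij}=\mathbb E_{p_l}\Big[\sqrt{p_i/p_l}\,\sqrt{p_j/p_l}\Big]\le\rho_{il}\,\rho_{lj}.
\]
Taking $t=1/2$ in \eqref{eq:BC}, we get $C_{ij}\ge-\log\rho_{ij}\ge\frac12\sum_{l=i}^{j-1}B_l$. This is at least $\min_lB_l$ when $j\ge i+2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

We first recall the classical behavior of overlaps. Let $u\ne v$ be positive distributions on a finite set. The function $Z(s)=\sum u^{1-s}v^s$ is strictly log-convex and equals $1$ at $s=0$ and $s=1$. So it has a unique minimizer $s\in(0,1)$. Put $C(u,v)=-\log Z(s)$ and $w=u^{1-s}v^s/Z(s)$. Under $w$, the variable $\log(v/u)$ has mean zero and positive variance. If $L_k$ is a sum of $k$ independent copies of it, then
\[
\omega_k(u,v)=e^{-kC(u,v)}\,\mathbb E\min\{e^{-sL_k},e^{(1-s)L_k}\}.
\]
By the Berry--Esseen theorem, $L_k$ lies in any given unit interval with probability $O(k^{-1/2})$, uniformly in the interval. By the same theorem, it lies in a sufficiently long fixed interval around $0$ with probability at least $k^{-1/2}$ for all large $k$. Hence
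\begin{equation}\label{eq:overlap}
\omega_k(u,v)\le e^{-kC(u,v)},\qquad\omega_k(u,v)=\Theta\big(k^{-1/2}e^{-kC(u,v)}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For a pair of types $a=(i,j)$, let $\pi_a=p_i\otimes p_j$, and let $\Pi_a=\pi_a^{\otimes k}$ be the law of the two sellers' ratings $z\in(Y\times Y)^k$. Let $\mathcal U=\{(i,j):i<j\}$ and $\mathcal V=\{(i,j):i>j\}$. Below, $a$ ranges over $\mathcal U$ and $b$ over $\mathcal V$. Put
\[
G=\sum_a\Pi_a,\qquad G'=\sum_b\Pi_b,\qquad f_{ab}=\min\{\Pi_a,\Pi_b\},\qquad T_k=\sum_{a,b}\omega_k(\pi_a,\pi_b).
\]
For a procedure, let $d(z)$ be the probability that it prefers the second seller minus the probability that it prefers the first. Then
\begin{equation}\label{eq:risk}
N(1-W_k)=\sum_z\Big[G(z)\frac{1-d(z)}2+G'(z)\frac{1+d(z)}2\Big].
\end{equation}

\emph{Step 1: the size of $T_k$.} By \eqref{eq:cases}, the terms of $T_k$ are of three kinds.
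\begin{itemize}
\item $a=(i,i+1)$ and $b=(i+1,i)$. By symmetry the minimizing $s$ is $1/2$, so $C(\pi_a,\pi_b)=B_i$.
\item $a$ and $b$ agree in one coordinate. Then $(a,b)$ is $((i,l),(j,l))$ or $((l,j),(l,i))$ for some $i<l<j$. The term equals $\omega_k(p_i,p_j)$, and $C(\pi_a,\pi_b)=C_{ij}$. Each pair $i,j$ with $j\ge i+2$ arises $2(j-i-1)$ times.
\item $a$ and $b$ differ in both coordinates, and in one coordinate they involve types $i,j$ with $j\ge i+2$. The function $Z$ is a product over the two coordinates, and the factor from the other coordinate is less than $1$ on $(0,1)$. So $C(\pi_a,\pi_b)>C_{ij}\ge r^*$.
\end{itemize}
Thus $\min_{a,b}C(\pi_a,\pi_b)=r^*$. By \eqref{eq:overlap}, $T_k\le N^2e^{-kr^*}$ and $T_k=\Theta(k^{-1/2}e^{-kr^*})$. Terms of the third kind are negligible, so $T_k$ is asymptotic to the bracket in \eqref{eq:sharp}. It remains to show that $N(1-W_k(S^*))\le T_k$ and $N(1-W_k^\opt)\ge(1-o(1))T_k$.

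\emph{Step 2: the upper bound.} Let $q,q'$ be the two histograms of $z$. For $S^*$ we have $d(z)=\sgn(S^*(q')-S^*(q))$. Up to a factor that does not depend on $(i,j)$, $\Pi_{(i,j)}(z)$ equals $e^{-k(J_i(q)+J_j(q'))}$. If $d(z)<1$, Lemma~\ref{lem:runner} therefore gives a $b$ with $\Pi_b(z)\ge\Pi_a(z)$ for all $a$, and so $G(z)\le\sum_{a,b}f_{ab}(z)$. Symmetrically, $d(z)>-1$ implies $G'(z)\le\sum_{a,b}f_{ab}(z)$. Every summand of \eqref{eq:risk} is thus at most $\sum_{a,b}f_{ab}(z)$, and the total is at most $T_k$.

\emph{Step 3: the lower bound.} For any procedure, the summand of \eqref{eq:risk} is at least
\[
\min\{G,G'\}\ \ge\ \max_{a,b}f_{ab}\ \ge\ \sum_{a,b}f_{ab}-\sum_{(a,b)\ne(a',b')}\min\{f_{ab},f_{a'b'}\}.
\]
We show that each subtracted term, summed over $z$, is $o(T_k)$. By the symmetry between $\mathcal U$ and $\mathcal V$, assume $b\ne b'$. Grouping the $z$ by their empirical distribution $Q$ on $Y\times Y$ gives
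\[
\sum_z\min\{\Pi_a,\Pi_b,\Pi_{b'}\}\le(k+1)^{(m+1)^2}e^{-kc},\qquad c=\min_Q\max\{D(Q\|\pi_a),D(Q\|\pi_b),D(Q\|\pi_{b'})\}.
\]
So it suffices to prove $c>r^*$.

Suppose instead that some $Q$ has all three divergences at most $r^*$. Let $s$ and $w$ be as above for the pair $(\pi_a,\pi_b)$. As in \eqref{eq:identity},
\[
r^*\ge(1-s)D(Q\|\pi_a)+sD(Q\|\pi_b)=C(\pi_a,\pi_b)+D(Q\|w)\ge r^*+D(Q\|w).
\]
Hence $Q=w$ and $D(Q\|\pi_a)=D(Q\|\pi_b)=r^*$. In particular $h=\log(Q/\pi_a)$ is not constant, and $\pi_b$ is proportional to $Qe^{th}$ with $t=(1-s)/s>0$. The same argument shows that $\pi_{b'}$ is proportional to $Qe^{t'h}$ for some $t'>0$, and that $D(Q\|\pi_{b'})=r^*$. But
\[
D\big(Q\,\big\|\,Qe^{th}/\mathbb E_Qe^{th}\big)=\log\mathbb E_Qe^{th}-t\,\mathbb E_Qh
\]
is strictly increasing in $t>0$. So $t=t'$ and $\pi_b=\pi_{b'}$, which contradicts $b\ne b'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

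\begin{proof}
Let $\phi(y)=y/m$, so that $S_\phi(q)=\frac1m\sum_{y\ge1}R_q(y)$. Fix $i$ and put $d_y=R_{p_{i+1}}(y)-R_{p_i}(y)\ge0$, with $d_0=d_{m+1}=0$. Then
\[
\sum_yd_y\ \ge\ \frac12\sum_{y=0}^m|d_y-d_{y+1}|\ =\ 1-\sum_y\min\{p_i(y),p_{i+1}(y)\}\ \ge\ 1-e^{-B_i/2}.
\]
Hence $S_\phi(p_j)-S_\phi(p_i)\ge(1-e^{-r^*/2})/m$ for all $i<j$. If $S_\phi(q)\ge S_\phi(q')$, Pinsker's inequality bounds the same difference above by $\sqrt{J_i(q)/2}+\sqrt{J_j(q')/2}\le\sqrt{J_i(q)+J_j(q')}$. Lemma~\ref{lem:types}(a) gives the first claim.

For the second, take
\[
p_0=\Big(\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon\Big),\qquad p_1=\Big(\frac{1-4\epsilon}2,\frac{1-4\epsilon}2,4\epsilon\Big),
\]
and let $p_2$ and $p_3$ be $p_1$ and $p_0$ written in reverse. The mass of level $0$ strictly decreases with the type, the mass of level $2$ strictly increases, and each $p_{i+1}/p_i$ is nondecreasing. Since $-2\log x\ge2(1-x)$, we have $B_i\ge\sum_y(\sqrt{p_i(y)}-\sqrt{p_{i+1}(y)})^2$. So $B_0=B_2\ge(\sqrt{4\epsilon}-\sqrt\epsilon)^2=\epsilon$ and $B_1\ge(\sqrt{0.48}-0.2)^2>\epsilon$. Corollary~\ref{cor:mlr} gives $r^\up=r^*\ge\epsilon$.

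Now let $\phi$ be nondecreasing, with increments $w_1=\phi(1)-\phi(0)$ and $w_2=\phi(2)-\phi(1)$. Reversing both types and levels preserves the market, so we may assume $w_1\ge w_2$. Then
\[
S_\phi(p_1)-S_\phi(p_0)=\tfrac32\epsilon w_1+3\epsilon w_2\le\tfrac92\epsilon w_1.
\]
Let $h=9\epsilon/4$, $q=p_0+h(-1,1,0)$, and $q'=p_1-h(-1,1,0)$. Then $S_\phi(q)\ge S_\phi(q')$. By Lemma~\ref{lem:types}(c) and the bound $D(q\|p)\le\sum_y(q(y)-p(y))^2/p(y)$,
\[
r(S_\phi)\le\frac{4h^2}{1-\epsilon}+\frac{4h^2}{1-4\epsilon}\le43\epsilon^2.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}

Write $\psi(x)=\arcsin\sqrt x$, and let $\kl(x\|t)$ be the divergence between Bernoulli distributions. We have
\begin{equation}\label{eq:cos}
\sqrt{xt}+\sqrt{(1-x)(1-t)}=\cos\big(\psi(x)-\psi(t)\big).
\end{equation}
The next lemma shows that $A$ separates any two adjacent types that a monotone rule can separate. Its proof compares two experiments in the manner of \citet{Bl53}: one pooled rating carries no more information than $m$ independent binary ratings, one at each threshold.

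\begin{lemma}\label{lem:gap}
If $g\equiv1$, then $A(p_{i+1})-A(p_i)\ge\big(1-e^{-B_i^\up}\big)^{1/2}$.
\end{lemma}

\begin{proof}
Let $u=p_i$ and $v=p_{i+1}$, with pooled versions $\bar u,\bar v$. Let $\mu$ and $\nu$ be the product distributions on $\{0,1\}^m$ whose $y$th coordinates have means $R_u(y)$ and $R_v(y)$. Fix $t>0$. Since $\bar v/\bar u$ is nondecreasing, the union of the blocks with $t\bar v\ge\bar u$ is $\{y,\dots,m\}$ for some $0\le y\le m+1$. Let $F\subseteq\{0,1\}^m$ be the event that coordinate $y$ equals $1$; if $y=0$ or $y=m+1$, let $F$ be the whole space or the empty set, respectively. Then
\[
\sum_E\min\{\bar u(E),t\bar v(E)\}=\mu(F)+t\nu(F^c)\ge\sum_x\min\{\mu(x),t\nu(x)\}.
\]
Integrate over $t$, using $\frac14\int_0^\infty\min\{a,tb\}\,t^{-3/2}\,dt=\sqrt{ab}$. With $\xi_y=\psi(R_v(y))-\psi(R_u(y))\ge0$ and \eqref{eq:cos}, this gives
\[
e^{-B_i^\up/2}=\sum_E\sqrt{\bar u(E)\bar v(E)}\ \ge\ \sum_x\sqrt{\mu(x)\nu(x)}=\prod_{y=1}^m\cos\xi_y.
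\]
Therefore $1-e^{-B_i^\up}\le1-\prod_y(1-\sin^2\xi_y)\le\sum_y\sin^2\xi_y\le(\sum_y\xi_y)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Guarantees for $A$.} Let $i<j$, $A(q)\ge A(q')$, and $c=J_i(q)+J_j(q')$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:chain}
\big(1-e^{-r^\up}\big)^{1/2}\le A(p_j)-A(p_i)\le|A(q)-A(p_i)|+|A(q')-A(p_j)|.
\end{equation}
Jensen's inequality and \eqref{eq:cos} give
\[
\kl(x\|t)\ge-2\log\cos\big(\psi(x)-\psi(t)\big)\ge\big(\psi(x)-\psi(t)\big)^2.
\]
By data processing, $\kl(R_q(y)\|R_p(y))\le D(q\|p)$ for every $y$. So the right side of \eqref{eq:chain} is at most $m\sqrt{J_i(q)}+m\sqrt{J_j(q')}\le m\sqrt{2c}$. Lemma~\ref{lem:types}(a) now gives \eqref{eq:arc}.

Next fix $\kappa$ and $\eta>0$. As $x-t\to0$, uniformly over $t\in[\kappa,1-\kappa]$,
\[
\kl(x\|t)\sim\frac{(x-t)^2}{2t(1-t)},\qquad\big(\psi(x)-\psi(t)\big)^2\sim\frac{(x-t)^2}{4t(1-t)}.
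\]
Together with Pinsker's inequality, this gives a $c_0=c_0(\kappa,\eta)>0$ such that $(\psi(x)-\psi(t))^2\le\frac{1+\eta}2\kl(x\|t)$ whenever $t\in[\kappa,1-\kappa]$ and $\kl(x\|t)\le c_0$. Consider a market in $\mathcal M(\kappa,\epsilon')$ with $\epsilon'\le c_0$. Either $c>c_0\ge r^\up$, or the right side of \eqref{eq:chain} is at most $m\sqrt{(1+\eta)c}$. In both cases $c\ge(1-e^{-r^\up})/((1+\eta)m^2)$. Since $(1-e^{-x})/x$ is decreasing, Lemma~\ref{lem:types}(a) yields
\begin{equation}\label{eq:local}
\inf_{\mathcal M(\kappa,\epsilon')}\frac{r(A)}{r^\up}\ge\frac{1-e^{-\epsilon'}}{\epsilon'}\cdot\frac1{(1+\eta)m^2}.
\end{equation}

\emph{No rule guarantees more.} We construct a cycle of histograms. A rule cannot strictly increase along every step of a cycle, and each step will be costly to get wrong in some market.

Choose $\eta>0$ so small that $b=(1-(m-1)\eta)/2$ exceeds $\kappa$. Let $z_0\in\Delta$ give mass $b$ to each of levels $0$ and $m$, and mass $\eta$ to every other level. Identify each distribution $q$ with its vector $(R_q(1),\dots,R_q(m))$. Let $e_y$ be the unit vectors in these coordinates and $\mathbf1$ their sum. For small $\delta>0$, define
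\[
z_y=z_{y-1}+\delta\,(e_y-\mathbf1/m),\qquad y=1,\dots,m,
\]
so that $z_m=z_0$. Let $t=(1+\eta)\delta/(2m)$. Market $y$ has the two types
\[
p_0=z_{y-1}-t\mathbf1,\qquad p_1=z_y+t\mathbf1.
\]
All coordinates of $p_1-p_0=\delta e_y+(\eta\delta/m)\mathbf1$ are positive, and both types tend to $z_0$ as $\delta\to0$. Also $r^\up\le D(p_0\|p_1)\to0$ by Lemma~\ref{lem:var}. So all $m$ markets lie in $\mathcal M(\kappa,\epsilon)$ when $\delta$ is small.

In market $y$, Pinsker's inequality shows that any $q\succeq q'$ satisfy
\[
\delta\le\big(R_q(y)-R_{p_0}(y)\big)+\big(R_{p_1}(y)-R_{q'}(y)\big)\le\sqrt{J_0(q)+J_1(q')}.
\]
Hence $r^\up=B_0^\up\ge\delta^2$.

Now let $S$ be any rule, and let $z_y^k$ be $z_y$ rounded down at time $k$. Since $z_m^k=z_0^k$, for each $k$ there is a $y$ with $S(z_{y-1}^k)\ge S(z_y^k)$. Some $y$ has this property for infinitely many $k$. In that market, Lemma~\ref{lem:types}(b) gives $r(S)\le D(z_{y-1}\|p_0)+D(z_y\|p_1)$. A shift by $t\mathbf1$ moves mass $t$ between levels $0$ and $m$ and changes nothing else. So each of these divergences is $(1+o(1))\,t^2/b$ as $\delta\to0$, and in that market
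\[
\frac{r(S)}{r^\up}\le(1+o(1))\frac{2t^2}{b\,\delta^2}=(1+o(1))\frac{(1+\eta)^2}{(1-(m-1)\eta)\,m^2}.
\]
Letting $\delta\to0$ and then $\eta\to0$ proves the inequality in \eqref{eq:minimax}. Applying it to $S=A$ and combining it with \eqref{eq:local} proves the equality.
\end{proof}

\end{document}
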